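# Multiparty Reach by Addition Alone: One-Bit Registers Are Asymptotically Optimal over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that arbitrarily many publishers use one fixed encoder to map their multisets of users into a finite abelian group, and that only the sum is available, as in secure aggregation. We ask how many bits a group element must have. To estimate every reach between $n_0$ and $N$ with relative root-mean-square error $\alpha$, we show that the minimum over all vector spaces over finite fields is

$$\left(\frac{24}{\pi^2}+o(1)\right)\frac{\ln(N/n_0)}{\alpha^2}\ \text{bits}.$$

Here $\alpha\to0$, $N/n_0\to\infty$, $\alpha^2n_0\to\infty$, and there are at least $N^2$ possible users. The lower bound allows nonlinear randomized encoders and biased estimators. It rests on a sharp inequality for the Fisher information that a random walk carries about elapsed time. The bound is attained by a one-bit version of the LiquidLegions sketch, with a differentially private estimate. Over arbitrary finite abelian groups we determine the minimum within a factor of $1.69$. Finally, we find the leading constant, over all finite abelian groups, for recovering a large sample of users with their frequencies, when frequencies are bounded.

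**Keywords:** reach, frequency histogram, sketching, secure aggregation, Fisher information

## 1 Introduction

When an advertising campaign runs on several publishers, its *reach* is the number of distinct users who saw it. The *frequency* of a user is the total number of times that the user saw it. Ghazi et al. [6] measure both with the LiquidLegions sketch, which hashes each user to one register and lets the register probabilities decay exponentially. Reach is estimated from the non-empty registers. The frequency histogram is estimated from the *active* registers, which hold exactly one user and hence form a sample of the audience.

The simplest secure way to combine sketches is to add them, using secret sharing, homomorphic encryption, or secure aggregation [3]. Ghazi et al. start from this design. They then move to sparse lists of encrypted registers, so that they can detect and discard collisions.

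Viewed as an array to be added, LiquidLegions looks wasteful. At any given reach, most of its registers are either saturated or empty. One could instead spread each user over several registers, use an error-correcting code to resolve collisions, or use a larger alphabet. This leads to our question: *if sketches can only be added, how short can they be, and does any design beat the exponential allocation?*

We consider protocols in which all publishers run the same encoder, which must work for any number of publishers. Let $\Lambda=\ln(N/n_0)$, where $[n_0,N]$ is the range of reaches to be supported. Our results are asymptotic, in the regimes specified in Sections 2 and 6.

- **Reach.** Over any finite field, relative error $\alpha$ requires $(24/\pi^2-o(1))\Lambda/\alpha^2$ bits. The exponential allocation with one bit per register matches this, even when the estimate must be $\epsilon$-differentially private (DP) for a fixed $\epsilon$. For other finite abelian groups we prove the bound with $1/\ln2\approx1.44$ in place of $24/\pi^2\approx2.43$.
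- **Frequency samples.** Suppose that there are $U$ possible users and that frequencies are at most $f_{\max}$. Over any finite abelian group, recovering $k$ users with their frequencies requires $(1-o(1))\,k\int_{n_0}^N\log_2(Uf_{\max}/n)\,dn/n$ bits. Active registers with shortened keys match this.

Thus, for reach over finite fields and for samples over any finite abelian group, none of the alternatives above improves the leading term. As an indication of scale, the leading term for reach is about 28 kB when $\alpha=1\%$ and $N/n_0=10^4$.

### 1.1 Technical Overview

If many publishers hold the same user, the sum of their encodings approaches a uniform element of a subgroup. When such users arrive at random, the aggregate performs a random walk, and estimating reach amounts to estimating how long the walk has run. We must therefore bound the Fisher information about time in such a walk. Its coordinates can be arbitrarily dependent, so we cannot compute the information register by register.

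We work instead with one possible jump $h$ at a time. Let $S_h(t)\in[0,1]$ measure how well the position at time $t$ can be distinguished from its translate by $h$. The Fisher information is bounded above in terms of the harmonic means of the functions $S_h$. The growth of entropy is bounded below in terms of the same functions, and the total entropy is at most the length of the sketch. A classical Hardy-type inequality then gives the constant $1/\ln2$.

The sharp constant needs two more steps. First, over a finite field, $S_h(s+t)\le S_h(s)S_h(t)$. Second, we prove a Hardy-type inequality for such submultiplicative functions in which the exponential is extremal. A single one-bit register produces exactly an exponential.

### 1.2 Related Work and Alternatives

**Parity Sketches.** Random parities at several sampling rates were used for Hamming distance by Kushilevitz, Ostrovsky, and Rabani [16]. Pagh and Stausholm [19] use them for private distinct counting, with local randomization to handle unions. Hehir, Ting, and Cormode [8] analyze likelihood estimators for these sketches. Hua et al. [9] compare particular error-estimating codes by their Fisher information. Our upper bound for reach assembles these ideas. The main contribution is the matching lower bound.

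**Lower Bounds for Distinct Counting.** Kane, Nelson, and Woodruff [12] prove a lower bound of order $\alpha^{-2}\log(\alpha^2N)$ for streams with deletions, without a sharp constant. Pettie and Wang [20] obtain a sharp tradeoff between entropy and Fisher information for *linearizable* mergeable sketches. We follow them in integrating Fisher information over the logarithm of the cardinality. Jiang, Wang, and Yao [10] give a fixed-capacity counterpart. These two results concern idempotent merges and sketches whose cells can be exposed in a suitable order. They do not apply to sums in a group, where no such order need exist.

**Sampling.** The space needed for $k$ samples from the support of a vector is known to have order $k\log^2(U/k)$; see Jowhari, Sağlam, and Tardos [11] and Kapralov et al. [13]. Section 6 supplies the leading constant for additive protocols. Its chain-rule argument is modeled on the area theorem of coding theory [1], and its checksum is in the style of invertible Bloom lookup tables [7].

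**Tools.** The reduction to two-point distributions in Lemma 3 is an idea of Ordentlich and Polyanskiy [18]. Submultiplicative functions are the "new better than used" survival functions of reliability theory [2]. The pairing step in Lemma 4 resembles arguments for perfect bin packing [14].

### 1.3 Organization

Section 2 defines the model, and Section 3 describes the one-bit sketch. Section 4 gives the information inequality, from which the lower bound in Section 5 follows. Section 6 treats frequency samples, and Section 7 lists open questions. The remaining proofs are in Appendices A–D.

## 2 Preliminaries

Write $[U]=\{1,\dots,U\}$. Each of $p$ publishers holds a multiset of users from $[U]$, and $n$ denotes the reach.

**Definition 1** (Additive Protocol). *An additive protocol consists of a finite abelian group $G$, a public random seed from a finite set, an encoder, and a decoder. Each publisher applies the encoder to the seed and its own multiset, with fresh private coins, and obtains an element of $G$. The decoder, which may be randomized, receives the seed, $p$, and the sum of these elements. The* length *of the protocol is $\log_2|G|$ bits.*

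The encoder need not be linear, but it receives neither $p$ nor the identity of the publisher. The protocol is *over a finite field* if $G$ is the additive group of a vector space over a finite field. Equivalently, $G=\mathbb F_q^m$ for some prime $q$.

**Definition 2** (Accuracy). *A protocol is* $\alpha$-accurate *if its output $\hat n$ satisfies $\mathbb E(\hat n/n-1)^2\le\alpha^2$ for every $p$ and every input with $n_0\le n\le N$.*

**Definition 3** (Differential Privacy [5]). *An output is* $\epsilon$-DP *if adding or removing all records of one user, across all publishers, changes the probability of every event by a factor of at most $e^\epsilon$.*

Our asymptotic statements about reach refer to the regime

$$\alpha\to0,\qquad \Lambda=\ln(N/n_0)\to\infty,\qquad \alpha^2n_0\to\infty,\qquad U\ge N^2. \tag{1}$$

No relation between $\alpha$ and $\Lambda$ is assumed.

| Notation | Meaning |
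|---|---|
| $n;\ \hat n$ | reach; its estimate |
| $[n_0,N];\ \Lambda$ | supported reaches; $\ln(N/n_0)$ |
| $\theta$ | registers per factor $e$ of decay ($m/a$ in [6]) |
| $b$ | margin at each end of the array, on the logarithmic scale |
| $\nu;\ \pi_t$ | jump rates of a random walk; its law at time $t$ |
| $\mathcal I(t)$ | Fisher information of $\pi_t$ about $t$ |

**Table 1.** Main notation.

## 3 One-Bit LiquidLegions Sketch

**Basic Sketch Operations.** An *array of density $\theta$ and margin $b$* has $m=\lceil\theta(\Lambda+2b)\rceil$ registers. A public hash function assigns users to registers independently. Register $j$ is chosen with probability

$$1-e^{-r_j},\qquad\text{where } r_j=\frac{e^{\,b-j/\theta}}{n_0}. \tag{2}$$

These probabilities sum to at most one when $\theta e^b\le n_0$. With the remaining probability, the user gets no register.

A publisher writes a fresh fair bit in each register that contains one of its users, and zero in the others. Sketches are added modulo two. A register of the sum is then zero if it is empty for every publisher, and an independent fair bit otherwise. If $\sigma_j\in\{1,-1\}$ denotes $-1$ raised to the $j$th bit, then $\mathbb E\sigma_j=e^{-nr_j}$.

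**Estimation.** Saturated registers now contribute noise, so the estimator must give them little weight. We choose the weights using an independent *pilot* array of density $\theta'=\theta^{0.9}$ and the same margin. Quantities of the pilot array carry primes.

**Algorithm 1** Estimation with one-bit registers.

*Input:* pilot signs $\sigma'_j$, main signs $\sigma_j$, privacy parameter $\epsilon$.

1. Set $\Gamma_i=\sum_{j\le i}(\sigma'_j-1/e)$ for each $i\in[m']$.
2. Sample $i$ with probability proportional to $e^{-\epsilon\Gamma_i/8}$, and set $\tilde n=1/r'_i$.
3. Set $\lambda_j=\tilde nr_j$, $\ w_j=\lambda_j/(2\sinh\lambda_j)$, and $I=\sum_j\lambda_j^2/(e^{2\lambda_j}-1)$.
4. Set $\Delta=I^{-1}\big(\sum_jw_j(e^{-\lambda_j}-\sigma_j)+\mathrm{Lap}(2/\epsilon)\big)$.
5. Clip $\Delta$ to $[-1,1]$ and return $\hat n=\tilde n(1+\Delta)$.

The next two theorems are proved in Appendix C.

**Theorem 1.** *Fix $\epsilon>0$. In regime (1), $\theta$ and $b$ can be chosen so that this protocol over $\mathbb F_2$ is $\alpha$-accurate and has length $(24/\pi^2+o(1))\Lambda/\alpha^2$.*

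**Theorem 2.** *For every fixed choice of the hash functions, the output $\hat n$ is $\epsilon$-DP.*

The sum itself is not DP. In the multi-worker setting of [6], the workers would hold shares of the sum and evaluate Algorithm 1 by secure computation. We do not analyze the cost of that evaluation.

## 4 Information in a Random Walk

Let $\nu:G\setminus\{0\}\to\mathbb R_{\ge0}$ satisfy $\nu(-h)=\nu(h)$. Consider the continuous-time walk that starts at $0$ and jumps by $h$ at rate $\nu(h)$. Let $\pi_t$ be its law at time $t$, and define

$$\mathcal I(t)=\sum_{y:\,\pi_t(y)>0}\frac{(\partial_t\pi_t(y))^2}{\pi_t(y)},\qquad \mathcal J=\int_0^\infty t\,\mathcal I(t)\,dt.$$

The Fisher information about $\ln t$ is $t^2\mathcal I(t)$, and $\mathcal J$ is its integral with respect to $\ln t$.

**Theorem 3.**

*(a) Let $G=\mathbb F_q^m$ with $q$ prime, and suppose that $\nu(ch)=\nu(h)$ for all nonzero scalars $c$. Then*

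$$\mathcal J\le\frac{\pi^2}{24}\log_2|G|.$$

*Equality holds when $q=2$ and the support of $\nu$ is a basis.*

*(b) For every finite abelian group $G$ and every symmetric $\nu$, we have $\mathcal J\le\ln|G|$.*

For $q=2$ the hypothesis on $\nu$ is automatic, so part (a) covers every such walk on $\mathbb F_2^m$.

We may replace $G$ by the subgroup generated by the support of $\nu$, so that $\pi_t>0$ for $t>0$. For $h\ne0$, define

$$S_h(t)=\frac12\sum_y\frac{(\pi_t(y+h)-\pi_t(y))^2}{\pi_t(y+h)+\pi_t(y)},$$

with $0/0=0$. This function is continuous, with $S_h(0)=1$ and $S_h(t)<1$ for $t>0$. It is also positive: all Fourier coefficients of $\pi_t$ are positive, so $\pi_t$ is not invariant under translation by $h$. We use the convex function

$$\varphi(z)=\sqrt z\,\operatorname{artanh}\sqrt z=\sum_{j\ge1}\frac{z^j}{2j-1},\qquad 0\le z<1.$$

The following four lemmas are proved in Appendix A.

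**Lemma 1.** *For $t>0$,*

$$\mathcal I(t)\le\sum_h\nu(h)\left(\int_0^t\frac{ds}{S_h(s)}\right)^{-1}.$$

**Lemma 2.** *We have $\ 2\sum_h\nu(h)\int_0^\infty\varphi(S_h(t))\,dt\le\ln|G|$.*

**Lemma 3.** *Under the hypotheses of Theorem 3(a), $S_h(s+t)\le S_h(s)S_h(t)$ for all $s,t\ge0$.*

**Lemma 4.** *Let $S:[0,\infty)\to(0,1]$ be continuous, with $S(0)=1$ and $S(t)<1$ for $t>0$. If $S(s+t)\le S(s)S(t)$ for all $s,t\ge0$, then*

$$\int_0^\infty t\left(\int_0^t\frac{ds}{S(s)}\right)^{-1}dt\ \le\ \frac{\pi^2}{12\ln2}\int_0^\infty\varphi(S(t))\,dt.$$

*Proof of Theorem 3.* For (a), Lemma 3 allows us to apply Lemma 4 to each $S_h$. Together with Lemmas 1 and 2, this gives

$$\mathcal J\le\frac{\pi^2}{12\ln2}\sum_h\nu(h)\int_0^\infty\varphi(S_h(t))\,dt\le\frac{\pi^2}{24\ln2}\ln|G|.$$

If $q=2$ and the support of $\nu$ is a basis, the coordinates in that basis are independent. A coordinate that flips at rate $v$ contributes $\int_0^\infty4v^2t/(e^{4vt}-1)\,dt=\pi^2/24$.

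For (b), Cauchy–Schwarz gives $t^4/4\le\int_0^ts^2S_h(s)\,ds\cdot\int_0^tds/S_h(s)$. Hence

$$\int_0^\infty t\left(\int_0^t\frac{ds}{S_h(s)}\right)^{-1}dt\le\int_0^\infty\frac4{t^3}\int_0^ts^2S_h(s)\,ds\,dt=2\int_0^\infty S_h(s)\,ds,$$

which is a form of Knopp's inequality [15]. Now apply Lemmas 1 and 2, using $z\le\varphi(z)$. □

## 5 Optimality Guarantee

Theorem 3 yields our main result, proved in Appendix B.

**Theorem 4.** *In regime (1), every $\alpha$-accurate additive protocol over a finite field has length at least*

$$\left(\frac{24}{\pi^2}-o(1)\right)\frac{\Lambda}{\alpha^2}.$$

*Over an arbitrary finite abelian group, the length is at least $(1/\ln2-o(1))\Lambda/\alpha^2$. The $o(1)$ terms do not depend on the group or the protocol.*

Theorem 4 makes no privacy assumption. Together with Theorems 1 and 2, it therefore also shows that, over finite fields, making the estimate private does not change the leading term of the optimal length.

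## 6 Frequency Samples

An active register of LiquidLegions yields a user's key and count. We now ask whether another additive sketch could yield more such pairs from the same number of bits. In this section all frequencies are at most $f_{\max}$. A pair $(u,f)\in[U]\times[f_{\max}]$ is *correct* if user $u$ has total frequency $f$.

**Definition 4** (Sampler). *An additive protocol is a* $k$-sampler *if it outputs a set of pairs with the following property. For every $p$ and every input with $n_0\le n\le N$, the expected number of correct pairs is at least $k$, and the expected number of incorrect pairs is at most $k$.*

**Theorem 5.** *Suppose that $k\to\infty$, $n_0/k\to\infty$, $\Lambda\to\infty$, and $N\le U/2$. Let*

$$B^*=k\int_{n_0}^N\log_2\left(\frac{Uf_{\max}}n\right)\frac{dn}n.$$

*(a) Every $k$-sampler, over any finite abelian group, has length at least $(1-o(1))B^*$.*

*(b) There is a $k$-sampler of length $(1+o(1))B^*$ that uses the allocation (2), decodes each register separately, and outputs $o(k)$ incorrect pairs in expectation.*

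The proof is in Appendix D. The theorem concerns recovering a sample. It is not a lower bound for estimating the frequency histogram by other means.

**Example.** Within this regime, take $f_{\max}=1$, $N=\lfloor U/2\rfloor$, and $n_0/k=(U/k)^{o(1)}$. The optimal length is then $(1+o(1))\,k\ln^2(U/k)/(2\ln2)$ bits.

## 7 Conclusions & Future Work

We showed that the exponential allocation gives asymptotically shortest additive sketches for reach over finite fields, and for frequency samples over all finite abelian groups.

We did not obtain the sharp constant for reach over groups such as $\mathbb Z_4^m$. Our proof of Lemma 3 uses the fact that all nonzero multiples of a jump are equivalent under symmetries of the walk. This fails for jumps of composite order.

Our lower bounds use very many publishers, and it would be useful to know how the optimal length depends on a given bound on their number. It would also be interesting to find the leading constant when the sum itself must be DP.

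## A Proof of the Information Inequality

Write $\nabla_hf(y)=f(y+h)-f(y)$ and $\langle f,g\rangle=\sum_yf(y)g(y)$. The generator of the walk is $L=\sum_h\nu(h)\nabla_h$. The operators $P_t=e^{tL}$ are self-adjoint, commute with every $\nabla_h$, and satisfy $P_t\pi_s=\pi_{s+t}$. Since $\nu$ is symmetric,

$$\langle Lf,g\rangle=-\frac12\sum_h\nu(h)\langle\nabla_hf,\nabla_hg\rangle. \tag{3}$$

For $s>0$, define

$$\omega_{h,s}(y)=\frac{\pi_s(y)+\pi_s(y+h)}2,\qquad \beta_{h,s}=\frac{\nabla_h\pi_s}{2\omega_{h,s}}.$$

Then $\omega_{h,s}$ is a probability distribution, $|\beta_{h,s}|<1$, and $S_h(s)=\langle\omega_{h,s},\beta_{h,s}^2\rangle$.

### A.1 Fisher Information

*Proof of Lemma 1.* Fix $t$ and let $f=L\pi_t/\pi_t$. Then $\langle L\pi_t,f\rangle=\operatorname{var}_{\pi_t}(f)=\mathcal I(t)$. For $f_s=P_{t-s}f$, we have

$$\frac d{ds}\langle\pi_s,f_s^2\rangle=\langle\pi_s,L(f_s^2)-2f_sLf_s\rangle=\sum_h\nu(h)\langle\pi_s,(\nabla_hf_s)^2\rangle.$$

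Integrate over $[0,t]$ and average the terms for $h$ and $-h$. This gives

$$\mathcal I(t)=\sum_h\nu(h)\int_0^tV_h(s)\,ds,\qquad\text{where } V_h(s)=\langle\omega_{h,s},(\nabla_hf_s)^2\rangle.$$

The number $d_h=\frac12\langle\nabla_h\pi_s,\nabla_hf_s\rangle$ does not depend on $s$, because $P_{t-s}$ can be moved to the first argument. Cauchy–Schwarz gives

$$d_h^2=\langle\omega_{h,s},\beta_{h,s}\nabla_hf_s\rangle^2\le S_h(s)V_h(s).$$

With $R_h=\int_0^tds/S_h(s)$, it follows that $\sum_h\nu(h)d_h^2R_h\le\mathcal I(t)$. By (3), we also have $\mathcal I(t)=-\sum_h\nu(h)d_h$. Therefore

$$\mathcal I(t)^2\le\Big(\sum_h\frac{\nu(h)}{R_h}\Big)\Big(\sum_h\nu(h)d_h^2R_h\Big)\le\Big(\sum_h\frac{\nu(h)}{R_h}\Big)\mathcal I(t).\qquad\square$$

### A.2 Entropy

*Proof of Lemma 2.* Let $H(t)$ be the entropy of $\pi_t$ in nats. Since $\nabla_h\ln\pi_t=2\operatorname{artanh}\beta_{h,t}$, equation (3) and Jensen's inequality give

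$$H'(t)=-\langle L\pi_t,\ln\pi_t\rangle=2\sum_h\nu(h)\langle\omega_{h,t},\varphi(\beta_{h,t}^2)\rangle\ge2\sum_h\nu(h)\varphi(S_h(t)).$$

Integrate, using $0\le H(t)\le\ln|G|$. □

### A.3 Submultiplicativity

*Proof of Lemma 3.* We may assume that $s,t>0$. Since $\nu$ is invariant under nonzero scalars, so is $\pi_t$. In particular $\pi_t(-y)=\pi_t(y)$, and $S_{h'}(t)=S_h(t)$ for every nonzero multiple $h'$ of $h$. Let $Z\sim\pi_t$. For a function $g$ on $G$, write $\bar g(a)=\mathbb E\,g(a+Z)$.

We first claim that if $A$ is independent of $Z$ and supported on one coset of the line $\mathbb F_qh$, then

$$\operatorname{var}\bar g(A)\le S_h(t)\operatorname{var}g(A+Z). \tag{4}$$

Subtract a constant from $g$ so that $\mathbb E\bar g(A)=0$. The claim becomes $\mathbb E\bar g(A)^2\le S_h(t)\,\mathbb Eg(A+Z)^2$, which is linear in the law of $A$. The laws on the coset with $\mathbb E\bar g(A)=0$ form a polytope whose vertices have at most two atoms. It suffices to treat these vertices, and the case of one atom is trivial.

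Suppose that $A$ equals $a$ with probability $x$ and $a'$ with probability $1-x$. Put $u(y)=\pi_t(y-a)$ and $v(y)=\pi_t(y-a')$. By Cauchy–Schwarz,

$$\mathbb E\bar g(A)^2=x(1-x)\langle u-v,g\rangle^2\le\left[\sum_y\frac{x(1-x)(u-v)^2}{xu+(1-x)v}\right]\mathbb Eg(A+Z)^2.$$

The reflection $y\mapsto a+a'-y$ exchanges $u$ and $v$. Averaging over it shows that the bracket equals

$$\frac12\sum_y\frac{x(1-x)(u-v)^2(u+v)}{(xu+(1-x)v)(xv+(1-x)u)}.$$

The denominator is $x(1-x)(u+v)^2+(1-2x)^2uv$. So the bracket is at most $\frac12\sum_y(u-v)^2/(u+v)=S_{a-a'}(t)=S_h(t)$. This proves (4).

Now take $A\sim\omega_{h,s}$, independent of $Z$, and $g=\beta_{h,s+t}$. Then $A+Z\sim\omega_{h,s+t}$, so $\mathbb Eg(A+Z)^2=S_h(s+t)$. Moreover,

$$S_h(s+t)=\tfrac12\langle\nabla_h\pi_{s+t},g\rangle=\tfrac12\langle\nabla_h\pi_s,\bar g\rangle=\mathbb E[\beta_{h,s}(A)\bar g(A)].$$

Let $K$ be the coset of $\mathbb F_qh$ that contains $A$. The function $\nabla_h\pi_s$ sums to zero on every coset, so $\mathbb E[\beta_{h,s}(A)\mid K]=0$. We may therefore subtract $\mathbb E[\bar g(A)\mid K]$ from $\bar g(A)$ in the last expectation. Cauchy–Schwarz and (4), applied conditionally on $K$, give

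$$S_h(s+t)^2\le S_h(s)\,\mathbb E\operatorname{var}(\bar g(A)\mid K)\le S_h(s)\,S_h(t)\,S_h(s+t).\qquad\square$$

### A.4 The Hardy-Type Inequality

*Proof of Lemma 4.* Let $C=\pi^2/(12\ln2)$, and note that $C>1$. We compare $S$ with $e^{-s}$ using the functions

$$W(s)=e^{2s}\int_s^\infty\frac{t\,dt}{(e^t-1)^2},\qquad \kappa(s)=C\varphi'(e^{-s})-W(s).$$

**Step 1: $\kappa$ is decreasing and changes sign.** With $y=e^{-s}$, we have the expansions

$$W(s)=\sum_{i\ge0}(i+1)y^i\left(\frac s{i+2}+\frac1{(i+2)^2}\right),\qquad \varphi'(y)=\sum_{i\ge0}\frac{i+1}{2i+1}\,y^i.$$

Let $D=\sum_{i\ge0}iy^i=1/(4\sinh^2(s/2))\le1/s^2$. Differentiating term by term gives

$$W'(s)=\sum_{i\ge0}(i+1)y^i\left(\frac2{(i+2)^2}-\frac{is}{i+2}\right)\ge\frac12-sD,\qquad \frac d{ds}\varphi'(e^{-s})\le-\frac D2.$$

Hence $\kappa'(s)<(s-\frac12)D-\frac12\le0$, where the last step uses $s-\frac12\le s^2/2$.

As $s\to0$, we have $\varphi'(e^{-s})=\Theta(1/s)$ and $W(s)=O(\ln(1/s))$. As $s\to\infty$, we have $\varphi'(e^{-s})\to1$ and $W(s)=\Theta(s)$. So $\kappa$ has a unique zero $s_0$. It is positive before $s_0$ and negative after it.

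**Step 2: choice of time scale.** The function $A=-\ln S$ is continuous and superadditive. It vanishes at $0$ and is positive elsewhere, so it is increasing and unbounded. Consequently $\min_{c\in[1,2]}A(cx)/c$ is continuous in $x$ and runs from $0$ to $\infty$.

Rescaling time multiplies both sides of the lemma by the same factor. We may thus assume that

$$\min_{s\in[s_0,2s_0]}\frac{A(s)}s=1.$$

Let $s_1$ be a minimizer, and put $\ell(s)=A(s)-s$. Then $\ell$ is superadditive and $\ell(s_1)=0$. Every $s\ge s_0$ can be split into equal parts lying in $[s_0,2s_0]$, so

$$\ell(s)\ge0\qquad\text{for all }s\ge s_0. \tag{5}$$

For $0<s\le s_1$, we have $0\le A(s)\le A(s_1)/\lfloor s_1/s\rfloor\le2s$, and thus $|\ell(s)|\le s$. This bound and (5) make the integrals in Step 4 that involve $W$, $\varphi'$, or $\kappa$ absolutely convergent.

**Step 3: pairing.** We claim that

$$F(a):=\int_0^a\ell(s)\,ds\le0\qquad\text{for }0\le a\le s_1. \tag{6}$$

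Let $a$ be the smallest maximizer of $F$ on $[0,s_1]$, and suppose that $a>0$. Put $j=\lfloor s_1/a\rfloor$ and $c=s_1/j$, so that $a\le c<2a$. For $s\in[c-a,a]$, superadditivity gives

$$\ell(s)+\ell(c-s)\le\ell(c)\le\ell(s_1)/j=0.$$

Integrating over this interval gives $F(a)\le F(c-a)$. Since $0\le c-a<a$, this contradicts the choice of $a$. Hence $a=0$, which proves (6).

**Step 4: comparison with the exponential.** By Cauchy–Schwarz,

$$(e^t-1)^2\le\int_0^te^{2s}S(s)\,ds\cdot\int_0^t\frac{ds}{S(s)}.$$

So the left side of the lemma is at most $\int_0^\infty W(s)S(s)\,ds$. For the right side, convexity gives

$$\varphi(S(s))\ge\varphi(e^{-s})+\varphi'(e^{-s})(S(s)-e^{-s}).$$

We also have

$$\int_0^\infty W(s)e^{-s}\,ds=\int_0^\infty\frac{t\,dt}{e^t-1}=\frac{\pi^2}6,\qquad C\int_0^\infty\varphi(e^{-s})\,ds=C\sum_{j\ge1}\frac1{j(2j-1)}=\frac{\pi^2}6.$$

Therefore the right side minus the left side is at least

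$$\int_0^\infty\kappa(s)(S(s)-e^{-s})\,ds=\int_0^\infty\kappa(s)e^{-s}\big(e^{-\ell(s)}-1\big)\,ds.$$

On $[s_0,\infty)$ the integrand is nonnegative, by (5) and the sign of $\kappa$. On $(0,s_0)$ it is at least $-\kappa(s)e^{-s}\ell(s)$. There the weight $\kappa(s)e^{-s}$ is positive and decreasing, so it is a nonnegative mixture of indicators of intervals $(0,a)$ with $a\le s_0$. By (6), this part of the integral is nonnegative as well. □

## B Lower Bound Proof for Reach

*Proof of Theorem 4.* We may assume that the decoder is deterministic and has values in $[0,N]$, since averaging over its coins and clipping do not increase the error.

**Step 1: repeated users give subgroups.** Let $D$ be a distribution on $G$, and let $M\to\infty$ through multiples of $|G|$. If a character $\xi$ is constant on the support of $D$, then $\hat D(\xi)^M=1$. Otherwise $\hat D(\xi)^M\to0$. The characters of the first kind form a group, so the $M$-fold convolution of $D$ tends to the uniform distribution on a subgroup of $G$.

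For a fixed seed, let $H_u$ be this subgroup for the encoding of the singleton $\{u\}$, and let $H_\emptyset$ be the one for the empty input. Given $T\subseteq[U]$, give each $u\in T$ as a singleton to $M$ publishers. Add empty publishers until $p=M(U+1)$. The law of the sum tends to the uniform law on

$$H_\emptyset+\sum_{u\in T}H_u. \tag{7}$$

There are finitely many seeds and sets, and the outputs are bounded. So for some large $M$, the decoder for this $p$ has relative error at most $\alpha(1+\alpha)$ when given a uniform element of (7), for every $T$ with $n_0\le|T|\le N$. Fix this decoder.

**Step 2: random arrivals.** Fix a set $T_0$ of $n_0$ users. Give each of the other $U'=U-n_0\ge N^2/2$ users an independent Poisson clock of rate $1/U'$. Start from $0$, and add a fresh uniform element of $H_u$ whenever the clock of $u$ rings. The result $Y_t$ is a random walk with rates

$$\nu(h)=\frac1{U'}\sum_{u\notin T_0}\frac{\mathbf 1[h\in H_u]}{|H_u|}.$$

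These rates are symmetric. If $G=\mathbb F_q^m$ with $q$ prime, then subgroups are subspaces, and the rates are invariant under nonzero scalars.

Let $T_t$ be the set of users whose clocks have rung by time $t$. Given $T_t$, the position $Y_t$ is uniform on $\sum_{u\in T_t}H_u$. Add to it an independent uniform element of $H_\emptyset+\sum_{u\in T_0}H_u$, and apply the decoder. This estimates $n=n_0+|T_t|$. Let $Z=\hat n-n_0$, and note that the rule producing $Z$ from the seed and $Y_t$ does not depend on $t$.

Restrict to $t\in[\Lambda n_0,N/3]$. The binomial variable $|T_t|$ has mean in $[t-1,t]$ and variance at most $t$. The event $n>N$ requires $|T_t|>2N/3$, so a Chernoff bound gives $\mathbb E[n^2\mathbf 1_{n>N}]=O(1)$. On that event $|\hat n-n|\le n$. By the triangle inequality in $L^2$,

$$\|Z-t\|_2\le\alpha(1+\alpha)(n_0+t+\sqrt t)+\sqrt t+O(1)\le\alpha't \tag{8}$$

for some $\alpha'=(1+o(1))\alpha$. The last step uses $n_0/t\le1/\Lambda$ and $\alpha^2t\ge\alpha^2n_0\to\infty$.

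**Step 3: integrating the Cramér–Rao inequality.** Let $\bar{\mathcal I}$ and $\bar{\mathcal J}$ be the averages of $\mathcal I$ and $\mathcal J$ over the seed. The pair consisting of the seed and $Y_t$ has Fisher information $\bar{\mathcal I}(t)$. Put $t=e^x$ and $g(x)=\mathbb EZ/t$. By (8), $|g-1|\le\alpha'$, and the Cramér–Rao inequality gives

$$(g(x)+g'(x))^2=\Big(\frac d{dt}\mathbb EZ\Big)^2\le\operatorname{var}(Z)\,\bar{\mathcal I}(t)\le\alpha'^2t^2\,\bar{\mathcal I}(t).$$

The variable $x$ ranges over an interval of length $\Lambda'=\Lambda-\ln(3\Lambda)$. The integral of $g+g'$ over this interval is at least $(1-\alpha')\Lambda'-2\alpha'$. By Cauchy–Schwarz,

$$\alpha'^2\bar{\mathcal J}\ge\frac{((1-\alpha')\Lambda'-2\alpha')^2}{\Lambda'}=(1-o(1))\Lambda.$$

Applying Theorem 3(a) to each seed gives the first claim, and Theorem 3(b) gives the second. □

## C Accuracy and Privacy Proofs for the One-Bit Sketch

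*Proof of Theorem 1.* We will take $\theta=\Theta(\alpha^{-2})$. By (1), we can let $b\to\infty$ so slowly that $b=o(\Lambda)$ and $\theta e^b\le n_0$. The total length is then $(1+o(1))\theta\Lambda$. It suffices to prove that, uniformly for $n\in[n_0,N]$,

$$\mathbb E(\hat n/n-1)^2\le(1+o(1))\frac{24}{\pi^2\theta}. \tag{9}$$

Put $x=\ln(\tilde n/n)$ and $\eta=\theta^{-0.28}$.

**The pilot estimate.** Let $j^*=\theta'(b+\ln(n/n_0))$ and $i^*=\lfloor j^*\rfloor\in[m']$. The number

$$\mathbb E\sigma'_j-1/e=\exp\big(-e^{-(j-j^*)/\theta'}\big)-1/e$$

has the sign of $j-j^*$ and magnitude $\Omega(\min\{1,|j-j^*|/\theta'\})$. Consider an index $i$ with $d=|i-i^*|\ge2$, and put $z=\min\{1,d/\theta'\}$. Then $\mathbb E[\Gamma_i-\Gamma_{i^*}]\ge cdz$ for an absolute constant $c>0$.

When balls are placed independently in bins, the indicators of empty bins are negatively associated [4]. In particular, for nonnegative functions of distinct indicators, all monotone in the same direction, the expectation of the product is at most the product of the expectations. Given the hash function, the signs are independent, and the conditional mean of $e^{s\sigma'_j}$ is $e^s$ for an empty register and $\cosh s$ otherwise. So Hoeffding's bound on the moment generating function applies to sums of signs. For $0<s\le\epsilon/8$, we obtain

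$$\Pr[i\text{ is chosen}]\le\mathbb E\min\{1,e^{-\epsilon(\Gamma_i-\Gamma_{i^*})/8}\}\le\mathbb Ee^{-s(\Gamma_i-\Gamma_{i^*})}\le e^{-scdz+s^2d/2}.$$

With $s=z\min\{c,\epsilon/8\}$, this is at most $e^{-c_\epsilon dz^2}$ for some $c_\epsilon>0$.

If $i$ is chosen, then $|x|\le(d+1)/\theta'$. For large $\theta$, the event $|x|>\eta$ therefore forces $d\ge\eta\theta'/2$ and $z\ge\eta/2$. Since $\eta^2\theta'\to\infty$ and $\eta^3\theta'=\theta^{0.06}$,

$$\mathbb E\big[e^{2|x|}\mathbf 1_{|x|>\eta}\big]\le2\sum_{d\ge\eta\theta'/2}e^{4d/\theta'-c_\epsilon\eta^2d/4}=O(\eta^{-2})\,e^{-\Omega(\theta^{0.06})}=o(1/\theta).$$

We always have $|\hat n/n-1|\le2e^{|x|}$. So this event contributes $o(1/\theta)$ to (9).

**The correction.** Condition on a pilot estimate with $|x|\le\eta$, and put $\delta=n/\tilde n-1$, so that $|\delta|\le2\eta$. The main array is independent of the pilot, and $\mathbb E\sigma_j=e^{-(1+\delta)\lambda_j}$. The $\lambda_j$ form a geometric grid of ratio $e^{-1/\theta}$ that spans $[e^{1-b},e^{b-1}]$. By Riemann summation,

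$$I=(1+o(1))\,\theta\int_0^\infty\frac{\lambda\,d\lambda}{e^{2\lambda}-1}=(1+o(1))\frac{\pi^2\theta}{24},\qquad \sum_j\lambda_j^2e^{-\lambda_j/2}=O(\theta).$$

The weights satisfy $0<w_j\le1/2$ and

$$\sum_jw_j\lambda_je^{-\lambda_j}=\sum_jw_j^2(1-e^{-2\lambda_j})=I.$$

Taylor's theorem gives $|e^{-\lambda}-e^{-(1+\delta)\lambda}-\delta\lambda e^{-\lambda}|\le\delta^2\lambda^2e^{-\lambda/2}$. Hence, before clipping, $\mathbb E\Delta=\delta+O(\eta^2)$.

For $i\ne j$, $\mathbb E\sigma_i\sigma_j$ is the probability that both registers are empty, which is at most $\mathbb E\sigma_i\,\mathbb E\sigma_j$. Also,

$$\operatorname{var}\sigma_j=1-e^{-2(1+\delta)\lambda_j}\le(1+2\eta)(1-e^{-2\lambda_j}).$$

It follows that

$$\mathbb E(\Delta-\delta)^2\le\frac{1+2\eta}I+\frac8{\epsilon^2I^2}+O(\eta^4)=(1+o(1))\frac{24}{\pi^2\theta}.$$

Clipping cannot increase $|\Delta-\delta|$, and after clipping $\hat n/n-1=e^x(\Delta-\delta)$. This proves (9). □

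*Proof of Theorem 2.* Fix the hash functions. Adding or removing a user changes the emptiness of at most one register in each array. We can thus couple the sums for the two inputs so that they differ in at most one bit per array.

Fix such a pair of sums. Each $\Gamma_i$ changes by at most $2$, so Step 2 of Algorithm 1 is an $(\epsilon/2)$-DP exponential mechanism [17]. Given $\tilde n$, the weighted sum in Step 4 changes by at most $2\max_jw_j\le1$, so that step is an $(\epsilon/2)$-DP Laplace mechanism [5]. Compose the two steps and average over the coupling. □

## D Proof for Frequency Samples

This section proves Theorem 5. Since $\log_2(Uf_{\max}/n)$ is positive and affine in $\ln n$ on $[n_0,N]$,

$$B^*\ge\tfrac12k\Lambda\log_2(Uf_{\max}/n_0)\ge\tfrac12k\Lambda^2. \tag{10}$$

### D.1 Lower Bound

Choose a uniformly random sequence of distinct users $u_1,\dots,u_N$, and independent uniform frequencies $f_1,\dots,f_N\in[f_{\max}]$. Publisher $i$ holds $f_i$ copies of $u_i$. Let $X_i$ be its encoding, and put $Z_i=(u_i,f_i,X_i)$ and $Y_n=X_1+\dots+X_n$. All information quantities below are in nats and are conditioned on the seed.

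Given $Z_{>n}$, the sums $Y_N$ and $Y_n$ determine each other. The chain rule gives

$$\ln|G|\ge\sum_{n=1}^NI(Y_N;Z_n\mid Z_{>n})\ge\sum_{n=n_0}^NI(Y_n;u_n,f_n\mid Z_{>n}). \tag{11}$$

Apply the decoder for $n$ publishers to $Y_n$, and let $a_n\ge k$ be the expected number of correct pairs. By exchangeability, the output contains $(u_n,f_n)$ with probability $a_n/n$.

Now resample $(u_n,f_n)$ independently of $Y_n$, given $Z_{>n}$ and the seed. The resampled pair is uniform over at least $Uf_{\max}/2$ values, and the output has expected size at most $2a_n$. So the output contains the resampled pair with probability at most $4a_n/(Uf_{\max})$.

The relative entropy between Bernoulli distributions with means $x$ and $y$ is at least $x\ln(x/y)-x$. By data processing, the $n$th term on the right of (11) is at least

$$\frac{a_n}n\left(\ln\frac{Uf_{\max}}{4n}-1\right).$$

That term is also nonnegative, so it is at least $(k/n)(\ln(Uf_{\max}/n)-3)$. Summing over $n$ gives $\log_2|G|\ge B^*-O(k\Lambda)$. By (10), this proves part (a). □

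### D.2 Upper Bound

**Construction.** Use an array of density $\theta\in[k,2k]$. Let $b\to\infty$ with $b=o(\Lambda)$ and $2ke^b\le n_0$. Let $Q$ be a power of two with $\Lambda^2\le Q<2\Lambda^2$.

Disable register $j$ if more than $Q(1+Ur_j)$ users of the whole universe hash to it. This depends only on the seed. Otherwise, give those users distinct keys $\mathrm{key}(u)\in\mathbb F_Q^{d_j}$, where $d_j=\lceil\log_Q(Q(1+Ur_j))\rceil$. The seed also gives every user an independent uniform tag $\tau(u)\in\mathbb F_Q$. Put $v(u)=(1,\mathrm{key}(u),\tau(u))$.

Register $j$ is an element of $\mathbb F_Q^{d_j+2}\times\mathbb Z_{f_{\max}}$. For each of its distinct users $u$ in an enabled register, a publisher adds $c\,v(u)$ to the first component, with a fresh uniform $c\in\mathbb F_Q$. It adds its count for $u$ to the second component. The merged register is

$$\Big(\sum_uc_uv(u),\ \sum_uf_u\Big),$$

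where $u$ ranges over the present users in the register and the $c_u$ are independent and uniform.

If the first component is a nonzero multiple of $v(u)$ for a user $u$ that hashes to this register, the decoder outputs $u$ together with the second component, read as an element of $[f_{\max}]$.

**Correct pairs.** The expected number of registers with exactly one present user is

$$\sum_jn(e^{r_j}-1)e^{-nr_j}\ge\sum_jnr_je^{-nr_j}=(1-o(1))\theta,$$

by Riemann summation, uniformly for $n\in[n_0,N]$. Given that register $j$ has exactly one present user, the expected number of users of the universe in it is at most $1+Ur_j$. By Markov's inequality, it is disabled with probability at most $1/Q$. Otherwise it is decoded correctly unless $c_u=0$, which has probability $1/Q$. So some $\theta=(1+o(1))k$ gives at least $k$ correct pairs in expectation.

**Incorrect pairs.** Only a register with at least two present users can give an incorrect pair. Except with probability $2/Q$, at least two of its coefficients are nonzero. Fix such coefficients. The first $d_j+1$ coordinates determine at most one candidate user, independently of the tags. Some present user other than the candidate has a nonzero coefficient, and that user's tag is uniform. The last coordinate therefore matches with probability $1/Q$. In total, the expected number of incorrect pairs is at most $3m/Q=O(k/\Lambda)=o(k)$.

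**Length.** Register $j$ takes at most $\log_2((1+Ur_j)f_{\max})+O(\log\Lambda)$ bits. The total length is thus at most

$$\theta\int_{n_0e^{-b}}^{Ne^{b+1}}\Big(\log_2\big((1+U/x)f_{\max}\big)+O(\log\Lambda)\Big)\frac{dx}x.$$

The range $[n_0,N]$ contributes $(1+o(1))B^*+O(k\Lambda\log\Lambda)$. The two margins contribute $O(kb\log(Uf_{\max}/n_0))$. By (10) and $b=o(\Lambda)$, both error terms are $o(B^*)$. This proves part (b). □
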